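# Arbitrary Microstructure Noise and Integrated Volatility Inference from Random Trade Durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on the integrated volatility IV when nothing is assumed about the distribution or serial dependence of microstructure noise. With deterministic observation times, no useful lower confidence bound exists. We show that exogenous random trade durations change this. Regressing squared pre-averaged returns on durations yields confidence intervals that are valid uniformly over all noise sequences. If the noise happens to be weakly dependent, the squared standard error is asymptotically

$$8\times\mathrm{IV}\times\frac{\text{long-run variance of the noise}}{\text{squared coefficient of variation of the durations}}.$$

We prove that no uniformly valid lower confidence bound improves on this expression, including the constant. For noise of fixed size, Poisson sampling is a boundary case: valid intervals are informative, but they shrink only if the dispersion of the durations diverges. The upper endpoint behaves differently, and its optimal rate is then $n^{-1/5}$ unless the durations are very dispersed.

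## 1 Introduction

High-frequency log-prices are usually modelled as

$$Y_i=X_{t_i}+U_i,\qquad i=0,\dots,n,\tag{1}$$

where $X$ is a semimartingale efficient price with volatility $\sigma$, and $U$ is microstructure noise. The main target is $\mathrm{IV}=\int_0^1\sigma_t^2\,dt$. Standard methods separate the two components by assuming that the noise has short memory.

Li, Laeven and Vellekoop (2020), henceforth LLV, show how hard that assumption is to check. Volatility biases their estimates of the noise autocovariances, and these autocovariances bias the estimate of volatility. They call the two biases "interlocked". Depending on the correction used, the same data can suggest either persistent or nearly uncorrelated noise. LLV correct the biases iteratively under a mixing condition.

Their model has another feature, which their estimators do not exploit. The noise is indexed by the trade count, whereas the efficient price runs in calendar time. This suggests a question. *Can the discrepancy between the two clocks separate volatility from noise without any dependence condition, and how accurately?*

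In this paper, we answer this question for exogenous renewal sampling. An unusually long wait between two trades adds efficient-price variance and leaves the noise unchanged. Durations are therefore an instrument for volatility. We turn this observation into confidence bounds that are valid uniformly over all noise sequences, allowing for drift, stochastic volatility and leverage. The noise need not be stationary, mixing or integrable.

We then determine the exact cost of this robustness. Suppose that the noise has long-run variance $\tau_n^2\sigma_U^2$ and that the durations have squared coefficient of variation $b_n$. The standard error of our estimator is asymptotically

$$s_n=\Big(\frac{8\,\tau_n^2\sigma_U^2\,\mathrm{IV}}{b_n}\Big)^{1/2},\tag{2}$$

and our lower confidence bound attains the power envelope among all uniformly valid bounds. The sample size enters (2) only through $\tau_n$ and $b_n$. Under Poisson sampling, the squared relative error is eight times the noise-to-signal ratio.

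In earlier work, Aït-Sahalia, Mykland and Zhang (2011), Varneskov (2017), Jacod, Li and Zheng (2019) and LLV obtain limit theory under conditions on the decay of dependence. Closest to our aim are Da and Xiu (2021), whose inference is uniform over a large class of moving-average noise processes that vary with $n$. We remove the restrictions on serial dependence altogether, and we show that this is incompatible with the usual $n^{-1/4}$ rate under regular or Poisson sampling. Some of these papers allow jumps, endogenous noise or stochastic trading intensities, which we do not.

Several ingredients come from elsewhere. French and Roll (1986) contrast calendar time with trading time to learn about the sources of variance. Engle and Sun (2007) use durations in a parametric model of price and noise. Pre-averaging is due to Podolskij and Vetter (2009) and Jacod et al. (2009), and local choice of its bandwidth to Jacod and Mykland (2015). Our validity argument is a form of randomization inference with an instrument, as in Imbens and Rosenbaum (2005). That some functionals admit only one-sided inference goes back to Donoho (1988). To our knowledge, neither validity under unrestricted noise nor the bound (2) has appeared before.

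Section 2 presents the model, Section 3 the estimator, and Section 4 the optimality results. Section 5 concludes. The Appendix contains the proofs.

## 2 Framework and Assumptions

**Assumption 2.1 (Efficient price).** On a space with filtration $(\mathcal F_t)_{t\ge0}$,
$$X_t=X_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s,$$
where $a$ and $\sigma$ are progressively measurable and, for a constant $C_0$,
$$|a_t|\le C_0,\qquad 0\le\sigma_t\le C_0,\qquad \mathbb E|\sigma_t^2-\sigma_s^2|\le C_0|t-s|^{1/2}.$$

After the usual localization, this covers Itô semimartingale volatility.

**Assumption 2.2 (Durations).** We have $t_0=0$ and $d_i:=t_i-t_{i-1}=D_i/n$. For each $n$, the $D_i$ are positive, i.i.d. and independent of $\mathcal F_\infty$, with mean $1$ and variance $b=b_n$. Moreover, $\inf_nb_n>0$ and $\mathbb ED_i^p\le C_pb^{p-1}$ for all integers $p\ge2$.

Poisson sampling has $b=1$. Gamma durations with shape $1/b_n$ satisfy the assumption and describe bursts of trades when $b_n$ is large. Our procedures do not require the law of $D_i$ to be known.

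**Assumption 2.3 (Noise).** The vector $(U_0,\dots,U_n)$ is independent of $(\mathcal F_\infty,(D_i))$. Its law is arbitrary and may depend on $n$.

The data are the durations and the returns $\Delta_iY=Y_i-Y_{i-1}$. For a given duration law, let $\mathcal M_n(C_0)$ be the set of all models satisfying Assumptions 2.1 and 2.3. Fix $\alpha\in(0,1/2)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$. A statistic $\mathcal L_n$ is an *honest lower bound* if, for every $C_0$,
$$\limsup_{n\to\infty}\ \sup_{\mathbb P\in\mathcal M_n(C_0)}\mathbb P(\mathcal L_n>\mathrm{IV})\le\alpha .$$
Honest upper bounds and intervals are defined in the same way.

Some randomness in the times is indispensable.

**Proposition 2.1.** *If the observation times are deterministic instead, then every honest lower bound satisfies $\limsup_n\sup_{\mathcal M_n(C_0)}\mathbb P(\mathcal L_n>0)\le\alpha$.*

*Proof.* The data have the same law as in the model with a constant efficient price and noise distributed as $(X_{t_i}+U_i)_i$. In that model $\mathrm{IV}=0$. ∎

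We require validity for all noise, and we measure accuracy at noise of the type studied by LLV.

**Assumption 2.4 (Benchmark noise).** We have $U_i=\tau_n\chi_i$, where $\tau_n>0$ and $\chi$ is a fixed, centered, stationary sequence with moments of all orders. Its strong mixing coefficient at lag $j$ is $O(j^{-v})$ for some $v>4$, and $\sigma_U^2:=\sum_{j\in\mathbb Z}\mathrm{Cov}(\chi_0,\chi_j)>0$.

Noise of fixed size corresponds to $\tau_n=1$.

**Remark 2.1 (The identifying assumption).** Exogeneity of the durations replaces the mixing condition, and it is a real restriction. It excludes efficient prices that run in transaction time. It also excludes noise that is a function of the durations, as allowed by Clinet and Potiron (2019).

## 3 Pre-Averaging with Durations as Instruments

### 3.1 Setup and notation

Choose a window scale $k=k_n$ such that, for some $\varepsilon>0$,
$$n^{\varepsilon}b_n\le k_n\le n^{1-\varepsilon}.\tag{3}$$
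Choose also a compact interval $I\subset(0,\infty)$ and integers $\Lambda=\Lambda_n\to\infty$ with $\Lambda=O(\log n)$. Put
$$h=k/n,\quad K=\lceil\Lambda k\rceil,\quad \ell=\Lambda^2K,\quad L=(\Lambda^2+\Lambda+4)K,\quad M=\lfloor n/L\rfloor .$$
For $c\in I$, the pre-averaged return centered at $i$ is
$$R_i(c)=\sum_jw_{j-i}(c)\,\Delta_jY,\qquad w_r(c)=e^{-|r|/(ck)}\,(1-|r|/K)_+ .$$

Divide the indices $1,\dots,ML$ into $M$ consecutive blocks of length $L$. Block $m$ ends at time $T_m=t_{mL}$ and lasts $\delta_m=T_m-T_{m-1}$. It consists, in order, of $K$ buffer indices, a *pilot* of $\Lambda K$ indices, $2K$ buffer indices, a *core* $\mathcal C_m$ of $\ell$ indices, and $K$ buffer indices.

Let $c_m$ be the smallest minimizer over $I$ of the pilot average of $R_i(c)^2$. For $i\in\mathcal C_m$, write $R_i=R_i(c_m)$, and let $\tilde d_i$ be $d_i$ minus the mean duration in $\mathcal C_m$. Define
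$$\kappa_m=1-\frac1{\ell(\ell-1)}\sum_{i\ne j\in\mathcal C_m}w_{j-i}(c_m)^2,\qquad \beta_i=\frac{\delta_m\,\tilde d_i}{\kappa_m\sum_{j\in\mathcal C_m}\tilde d_j^{\,2}},$$
with $0/0=0$. Our estimator is
$$\widehat{\mathrm{IV}}=\sum_{m=1}^M\sum_{i\in\mathcal C_m}\beta_iR_i^2 .\tag{4}$$

Thus (4) is a Riemann sum of the blockwise least-squares slopes of $R_i^2$ on $d_i$. The factor $\kappa_m$, which tends to one uniformly, corrects for centering within a block. No moment of the noise is subtracted. The squared noise contributes exactly zero on average over reorderings of the core durations.

Let $g_m=\sum_{i\in\mathcal C_m}\beta_i^2$, and let $S_m^2$ be the sample variance of $(R_i^2)_{i\in\mathcal C_m}$, with divisor $\ell-1$. Define
$$\hat s^2=\sum_mg_mS_m^2,\qquad R_{\max}=\Big(\frac1M\sum_m\max_{i\in\mathcal C_m}\sup_{c\in I}R_i(c)^8\Big)^{1/8},$$
$$\hat\pi=\Lambda^{-4}\Big(\sum_mg_m\Big)^{1/2}\big(h+R_{\max}^2\big).$$
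Here $\hat s$ is essentially the ordinary regression standard error. The padding $\hat\pi$ protects against noise for which a few observations dominate the regression.

### 3.2 Asymptotic theory: Uniform validity

**Theorem 3.1.** *Under Assumption 2.2 and (3),*
$$\widehat{\mathcal L}_n=\widehat{\mathrm{IV}}-z_\alpha\hat s-\hat\pi\qquad\text{and}\qquad\widehat{\mathcal U}_n=\widehat{\mathrm{IV}}+z_\alpha\hat s+\hat\pi$$
*are an honest lower bound and an honest upper bound, respectively.*

*Proof.* See Appendix A. ∎

Using $z_{\alpha/2}$ in both bounds gives an honest interval. Validity holds for every $k$ satisfying (3), whatever the size of the noise.

### 3.3 Asymptotic theory: The limit distribution

Put $\nu_n=k/\sqrt{nb_n}$. If $k=\tau_n\sqrt n$, then $\nu_n=\tau_n/\sqrt{b_n}$.

**Theorem 3.2.** *Fix the efficient price, let Assumptions 2.1–2.4 hold, and let $k=\tau_n\sqrt n$ satisfy (3). Put*
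$$V=2\int_0^1\min_{c\in I}\Big(c\sigma_t^2+\frac{\sigma_U^2}{c}\Big)^2dt .$$
*Then $\hat s^2/\nu_n^2\to V$ and $\hat\pi/\nu_n\to0$ in probability, and*
$$\nu_n^{-1}\big(\widehat{\mathrm{IV}}-\mathrm{IV}\big)\to\sqrt V\,Z\qquad\mathcal F_\infty\text{-stably in law},$$
*where $Z$ is standard normal and independent of $\mathcal F_\infty$. If $\sigma_U/\sigma_t\in I$ for all $t\le1$, then $\nu_n^2V=s_n^2$, with $s_n$ as in (2).*

*Proof.* See Appendix B. ∎

**Remark 3.1 (Magnitude).** In the benchmark simulation design of LLV, the ratio of long-run noise variance to IV is about $6\times10^{-4}$. With Poisson times, (2) then gives an asymptotic standard error of about 7% of IV.

**Remark 3.2 (Intraday patterns).** If $\nu_n\le n^{-\varepsilon}$, both theorems remain true under an unknown smooth deterministic pattern in trading activity. See Appendix E.

## 4 Optimality

In this section $\mathbb P_n$ denotes a *Gaussian benchmark*. The drift is zero, and $\sigma$ is deterministic, Lipschitz, and bounded away from zero and infinity. Assumptions 2.2–2.4 hold, $\chi$ is Gaussian with a strictly positive spectral density, and $k=\tau_n\sqrt n$ satisfies (3).

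### 4.1 The lower endpoint

**Theorem 4.1.** *Let $x>0$ satisfy $xs_n\le\mathrm{IV}$ for all large $n$. Every honest lower bound satisfies*
$$\limsup_{n\to\infty}\mathbb P_n\big(\mathcal L_n>\mathrm{IV}-xs_n\big)\le\Phi(x-z_\alpha).$$
*If $\sigma_U/\sigma_t\in I$ for all $t\le1$, then for $\widehat{\mathcal L}_n$ this probability converges to $\Phi(x-z_\alpha)$, for every such $x$.*

*Proof.* See Appendix C. ∎

The inequality applies even to procedures designed for one particular benchmark. Our procedure attains it without knowing the volatility path or the noise spectrum.

**Corollary 4.1.** *Let $\tau_n=1$ and $b_n\le n^{1/2-\varepsilon}$. An honest interval whose length tends to zero in $\mathbb P_n$-probability exists if and only if $b_n\to\infty$. The optimal order of the length is $b_n^{-1/2}$.*

*Proof.* Theorems 3.1 and 3.2 give length $O_p(b_n^{-1/2})$. Conversely, the endpoints of an honest interval are honest bounds. By Theorem 4.1, its length is at least $xs_n$ with probability at least $1-\alpha-\Phi(x-z_\alpha)-o(1)$. This is bounded away from zero for small $x$. ∎

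**Remark 4.1 (Least favorable noise).** The proof moves a fraction $\theta$ of the price variance into a random walk in transaction time. For constant $\sigma$, the same returns arise from the sequence $\sigma\sqrt{\theta/2}\,(W'_{1+i/n}-W'_{i/n})$, where $W'$ is an independent Brownian motion. This sequence is stationary, Gaussian and $n$-dependent. For constant $\sigma$, the bound therefore persists if honesty is required only over stationary, polynomially mixing noise with an unrestricted constant in the mixing bound.

### 4.2 The upper endpoint

Independent noise can imitate volatility more easily than it can conceal it. Upper bounds can therefore be more accurate. Let $N=\lceil nh^{4/5}\rceil$ and $\phi_j=\sqrt2\sin(\pi j/N)$, and define
$$\widetilde{\mathcal U}_n=\sum_{m=1}^{\lfloor n/N\rfloor}\Big(\sum_{j=1}^N\phi_j\,\Delta_{(m-1)N+j}Y\Big)^2+\Lambda h^{2/5}.$$

**Theorem 4.2.** *Let Assumption 2.2 and (3) hold.*

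*(i) For every $C_0$, $\sup_{\mathcal M_n(C_0)}\mathbb P(\widetilde{\mathcal U}_n<\mathrm{IV})\to0$. Under the conditions of Theorem 3.2, $\widetilde{\mathcal U}_n-\mathrm{IV}=O_p(\Lambda(\tau_n^2/n)^{1/5})$.*

*(ii) Consider a Gaussian benchmark with constant $\sigma$ and i.i.d. noise. If $0<\theta_n=o(\min\{s_n,(\tau_n^2/n)^{1/5}\})$, then every honest upper bound satisfies*
$$\limsup_{n\to\infty}\mathbb P_n\big(\mathcal U_n<(1+\theta_n)\mathrm{IV}\big)\le\alpha .$$

*Proof.* See Appendix D. ∎

Hence the better of $\widehat{\mathcal U}_n$ and $\widetilde{\mathcal U}_n$ attains the optimal rate $\min\{s_n,(\tau_n^2/n)^{1/5}\}$, up to the arbitrarily slow factor $\Lambda$. For fixed noise and Poisson times this is $n^{-1/5}$, the rate of the non-negative realized kernels of Barndorff-Nielsen et al. (2011).

## 5 Conclusion

When noise runs in transaction time and the efficient price runs in calendar time, exogenous durations separate the two without any assumption on the memory of the noise. A blockwise regression extracts all the information that an honest lower bound can use. The amount is governed by the noise-to-signal ratio and the dispersion of the durations.

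Our results are asymptotic, and we have not studied finite-sample tuning. We also leave open the extension to price jumps, serially dependent durations and stochastic trading intensities.

# Appendix

Constants $C$ may change between occurrences, and BDG stands for the Burkholder–Davis–Gundy inequality. For deterministic $a>0$, we write $\xi\prec a$ if $\|\xi\|_p\le C_{p,\eta}n^\eta a$ for all $p\ge1$ and $\eta>0$, uniformly in the indices and the model. This relation absorbs powers of $\Lambda$. It is preserved by products and by maxima over polynomially many indices. We write $\nu=\nu_n$ and note that
$$\sqrt h=\nu\sqrt{b/k}\le n^{-\varepsilon/2}\nu,\qquad Mh\le1 .$$

Put $e_i=D_i-1$, $\tilde e_i=n\tilde d_i$ and $A_m=\sum_{\mathcal C_m}\tilde e_i^2$. Consider sums of at most $L$ terms, with coefficients $|y_i|\le1$ that are independent of the durations being summed. Since $b\le k$, Rosenthal's inequality gives
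$$\sum y_ie_i\prec\sqrt{kb},\qquad\sum_{\mathcal C_m}y_i\tilde e_i\prec\sqrt{kb}.\tag{5}$$
It also gives $A_m-\ell b\prec b\sqrt{kb}$, $\delta_m\prec h$ and $\max_{j\le n}|t_j-j/n|\prec\sqrt{b/n}$.

Let $\Omega_n$ be the event that, for all $m$, the quantities $A_m/(\ell b)$, $n\delta_m/L$ and $\ell^{-1}\sum_{\mathcal C_m}D_i$ lie within $1/\Lambda$ of one. Then $\mathbb P(\Omega_n)\to1$. On $\Omega_n$, uniformly in $m$,
$$\beta_i=\omega_m\tilde e_i,\qquad\omega_m:=\frac{n\delta_m}{\kappa_mA_m}=\frac{1+o(1)}b,\qquad g_m=(1+o(1))\frac{n\delta_m}b .\tag{6}$$
We set $\omega_m=0$ outside $\Omega_n$.

## A Proof of Theorem 3.1

By conditioning on the noise, it suffices to treat an arbitrary sequence of models with deterministic $U$. All bounds in this section are understood on $\Omega_n$. Write $\bar U_i(c)=\sum_jw_{j-i}(c)\Delta_jU$, and define the deterministic numbers
$$\varrho_m=1+h^{-1/2}\max_{i\in\mathcal C_m}\sup_{c\in I}|\bar U_i(c)|,\qquad\varrho^8=\frac1M\sum_m\varrho_m^8 .$$

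Let $\mathcal G$ be generated by $\mathcal F_\infty$, the durations outside the cores, and the order statistics of the durations in each core. Given $\mathcal G$, the orderings of the cores are independent and uniform. The event $\Omega_n$ and the variables $T_m,c_m,A_m,\omega_m$ are $\mathcal G$-measurable.

Define times $t_j^*$ by replacing every core duration by the mean of its core. Let $R_i^*$ be $R_i$ computed from $X_{t_j^*}+U_j$. It is $\mathcal G$-measurable. Put
$$\xi_m=\omega_m\sum_{\mathcal C_m}\tilde e_iR_i^{*2},\qquad\xi=\sum_m\xi_m,\qquad s^{*2}=\mathrm{Var}(\xi\mid\mathcal G).$$
Given $\mathcal G$, the $\xi_m$ are independent and centered.

**Lemma A.1.** *For every $\eta>0$,*
$$|\widehat{\mathrm{IV}}-\mathrm{IV}-\xi|+|\hat s-s^*|=O_p(n^\eta\varrho\sqrt h),\qquad\sum_m\mathbb E\xi_m^4\le Cn^\eta h\,(\nu\varrho^2)^4 .$$

*Proof.* We proceed in five steps. Within block $m$, both $w$ and $\bar U_i$ are evaluated at $c_m$.

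*(i) Kernel bounds.* Define $j(s)$ by $t_{j(s)-1}<s\le t_{j(s)}$, and define $j^*(s)$ from $t^*$ in the same way. The two agree outside the cores. Within a core, $t^*$ has spacing at least $1/(2n)$, so (5) gives
$$\sup_s|j(s)-j^*(s)|\le1+2n\max_j|t_j-t_j^*|\prec\sqrt{kb}.\tag{A.1}$$
Let
$$H_j=\sum_{i\in\mathcal C_m}\tilde e_i\bar U_iw_{j-i},\qquad Q_{jj'}=\sum_{i\in\mathcal C_m}\tilde e_iw_{j-i}w_{j'-i}.$$
The bandwidth $c_m$ is independent of the durations in $\mathcal C_m$, and $|w_{r+1}-w_r|\le C/k$. By (5), $Q_{jj'}\prec\sqrt{kb}$, and its increments in either index are $\prec\sqrt{b/k}$. The same bounds, multiplied by $\varrho_m\sqrt h$, hold for $H$. Define
$$p(s)=H_{j(s)}-H_{j^*(s)},\qquad q(s,s')=Q_{j(s)j(s')}-Q_{j^*(s)j^*(s')}.$$
Then (A.1) yields
$$\sup|p|\prec b\varrho_m\sqrt h,\qquad\sup|q|\prec b .\tag{A.2}$$

*(ii) The stochastic integral.* Condition on all durations. The buffers ensure that $c_m$ is known before the first core window opens, so the integrands below are adapted. We have $R_i=\bar U_i+\int w_{j(s)-i}\,dX_s$, and the same formula holds for $R_i^*$ with $j^*$. By Itô's formula,
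$$\sum_{\mathcal C_m}\tilde e_i(R_i^2-R_i^{*2})=2\int\psi_s\,dX_s+\int q(s,s)\sigma_s^2\,ds,\qquad\psi_s=p(s)+\int_0^sq(s,s')\,dX_{s'}.\tag{A.3}$$
The terms $\bar U_i^2$ have cancelled.

By (A.2) and BDG, $\omega_m^2\int\psi_s^2ds\prec\varrho_m^2h^2$. The integrands of different blocks have disjoint supports in $[0,2]$. Applying Itô's isometry to the martingale part and Cauchy–Schwarz to the drift, we obtain
$$\Big\|\sum_m\omega_m\int\psi\,dX\Big\|_2\le Cn^\eta\varrho\sqrt h .$$

*(iii) The signal.* By (A.2), $\max_m\omega_m\sup|q|\prec1$. Assumption 2.1 gives
$$\mathbb E\sum_m\int_{T_{m-1}}^{T_m}|\sigma_s^2-\sigma_{T_{m-1}}^2|\,ds\le C\,\mathbb E\sum_m\delta_m^{3/2}\le Cn^\eta\sqrt h .\tag{A.4}$$
We may therefore replace $\sigma_s^2$ by $\sigma^2_{T_{m-1}}$ in the last integral of (A.3). Next,
$$n\int q(s,s)\,ds=\sum_{j\in\mathcal C_m}\tilde e_jQ_{jj}=\sum_{i,j\in\mathcal C_m}\tilde e_i\tilde e_jw_{j-i}^2=:J_m .$$
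For $i\ne j$ we have $\mathbb E(\tilde e_i\tilde e_j\mid\mathcal G)=-A_m/(\ell(\ell-1))$. Since $w_0=1$, it follows that $\mathbb E(J_m\mid\mathcal G)=\kappa_mA_m$. Summation by parts and step (i) give $J_m\prec\sqrt{kb}\cdot\ell\sqrt{b/k}\prec kb$.

Given $\mathcal G$, the variables $\omega_m\sigma^2_{T_{m-1}}J_m/n$ are thus independent with means $\delta_m\sigma^2_{T_{m-1}}$, and each is $\prec h$. Their sum is
$$\sum_m\delta_m\sigma^2_{T_{m-1}}+O_p(n^\eta\sqrt h)=\mathrm{IV}+O_p(n^\eta\sqrt h),$$
by (A.4) and $T_M-1\prec\sqrt h$. This proves the bound on $\widehat{\mathrm{IV}}-\mathrm{IV}-\xi$.

*(iv) The standard error.* By the variance formula for a linear permutation statistic, $s^{*2}=\sum_mg_mS_m^{*2}$, where $S_m^{*2}$ is the sample variance of the $R_i^{*2}$. By (A.1) and BDG,
$$R_i-R_i^*\prec\sqrt{hb/k},\qquad|R_i|+|R_i^*|\prec\varrho_m\sqrt h .$$
Since $g_m\prec k/b$, the triangle inequality gives
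$$|\hat s-s^*|^2\le\sum_m\frac{g_m}{\ell-1}\sum_{\mathcal C_m}(R_i^2-R_i^{*2})^2\prec\sum_m\varrho_m^2h^2\le\varrho^2h .$$

*(v) Fourth moments.* With $\Delta_j^*X=X_{t_j^*}-X_{t_{j-1}^*}$,
$$\sum_{\mathcal C_m}\tilde e_iR_i^{*2}=\sum_{\mathcal C_m}\tilde e_i\bar U_i^2+2\sum_jH_j\Delta_j^*X+\sum_{j,j'}Q_{jj'}\Delta_j^*X\,\Delta_{j'}^*X .$$
Each term is $\prec\sqrt{kb}\,\varrho_m^2h$. For the first, use (5). For the other two, use step (i), Itô's formula and BDG. Hence $\xi_m\prec\varrho_m^2h\sqrt{k/b}=\varrho_m^2\nu\sqrt h$, and summing fourth powers completes the proof. ∎

*Proof of Theorem 3.1.* Let $\eta=\varepsilon/10$ and $\zeta=\nu\varrho^2$.

The weights have total variation $2$. Therefore $\sup_c|R_i(c)-\bar U_i(c)|$ is at most twice the oscillation of $X$ on the block, which is $\prec\sqrt h$. Minkowski's inequality gives $\varrho\le h^{-1/2}R_{\max}+O_p(n^{\eta/4})$. By (6), $h(\sum g_m)^{1/2}=(1+o(1))\nu$. Consequently
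$$\mathbb P(\hat\pi\ge n^{-\eta}\zeta)\to1 .$$

The errors in Lemma A.1 are $O_p(n^{-4\eta}\zeta)$. It follows that
$$\mathbb P(\widehat{\mathcal L}_n>\mathrm{IV})\le\mathbb P\big(\xi>z_\alpha s^*+\tfrac12n^{-\eta}\zeta\big)+o(1).$$

On $\{s^*\le n^{-2\eta}\zeta\}$, Chebyshev's inequality bounds the $\mathcal G$-conditional probability of the last event by $4n^{-2\eta}$. On the complement, the Lyapunov ratio $\sum_m\mathbb E(\xi_m^4\mid\mathcal G)/s^{*4}$ has expectation at most $Cn^{9\eta}h\to0$. There the conditional Berry–Esseen inequality bounds the probability by $\alpha+o_p(1)$.

Hence $\widehat{\mathcal L}_n$ is honest. Replacing $\xi$ by $-\xi$ gives the result for $\widehat{\mathcal U}_n$. ∎

## B Proof of Theorem 3.2

We use three facts about $\Sigma_j=\chi_0+\dots+\chi_{j-1}$. They hold under Assumption 2.4 because all moments are finite and $v>4$.

- $\|\Sigma_j\|_8\le C\sqrt j$ (Yokoyama, 1980).
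- Consequently, $\|\max_{i\le j}|\Sigma_i|\|_8\le C\sqrt j$ (Serfling, 1970).
- The partial sums satisfy Donsker's theorem with variance $\sigma_U^2$ (Oodaira and Yoshihara, 1972).

*(i) Pre-averaged noise.* Since $\tau_n/\sqrt h=\sqrt k$, two summations by parts give
$$u_i(c):=h^{-1/2}\bar U_i(c)=\sqrt k\sum_r(w_{r+1}-2w_r+w_{r-1})(\Sigma_{i+r}-\Sigma_i).\tag{B.1}$$
The term $r=0$ vanishes, and the terms $r=\pm K$ are $O(\Lambda^{-1/2})$ in $L^8$. The remaining second differences are bounded by $Ck^{-2}e^{-|r|/(Ck)}$. Multiplied by $k^2$, they converge to $c^{-2}e^{-|y|/c}$ when $r/k\to y\ne0$.

Thus $u_i(c)$ is bounded in $L^8$, and the same argument applies to $\partial_cu_i(c)$. For a two-sided Brownian motion $W'$, we obtain the convergence in law
$$u_i(c)\to\sigma_U\int c^{-2}e^{-|y|/c}\,W'_y\,dy\sim\mathcal N(0,\sigma_U^2/c).$$

The absolute second differences sum to $O(1/k)$, so (B.1) and the maximal inequality give $\|\varrho_m\|_8=O(\Lambda^{3/2})$. By BDG, the oscillation of $X$ on a block is $O(\Lambda^{3/2}\sqrt h)$ in $L^8$. Hence $R_{\max}^2=O_p(\Lambda^3h)$ and $\hat\pi=O_p(\nu/\Lambda)$.

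*(ii) Pre-averaged prices.* Let $\rho_i(c)=h^{-1/2}R_i(c)$ and $x_i(c)=h^{-1/2}\sum_jw_{j-i}(c)(W_{t_j}-W_{t_{j-1}})$. By (5), $h^{-1}\sum_jw_{j-i}^2d_j\to c$ in every $L^p$. So $x_i(c)$ has bounded moments and converges in law to $\mathcal N(0,c)$.

Assumption 2.1 implies $\mathbb E|\sigma_t-\sigma_s|^8\le C|t-s|^{1/2}$. Applying BDG conditionally on the durations gives, uniformly over the pilot and core indices of block $m$,
$$\rho_i(c)=\sigma_{T_{m-1}}x_i(c)+u_i(c)+o_{L^8}(1),\qquad\|\rho_i(c)\|_8+\|\partial_c\rho_i(c)\|_8\le C .\tag{B.2}$$

*(iii) Block averages.* The sequences $x$ and $u$ are stationary and independent of each other. The strong mixing coefficient of $(x_i,u_i)$ at lag $3K$ tends to zero, and monomials in $(x_i,u_i)$ of degree at most four are bounded in $L^2$. By truncation and the covariance inequality for bounded variables, their averages over at least $\Lambda K$ consecutive indices converge in $L^1$ to the corresponding Gaussian moments.

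Put $\mu_m(c)=c\sigma^2_{T_{m-1}}+\sigma_U^2/c$. For fixed $c$, it follows that

- the pilot mean of $\rho_i(c)^2$ equals $\mu_m(c)+o_{L^1}(1)$;
- the core sample variance of $\rho_i(c)^2$ equals $2\mu_m(c)^2+o_{L^1}(1)$.

Both statements are uniform in $m$. By (B.2), the $c$-derivatives of these two statistics are bounded in $L^2$. Their expected moduli of continuity at distance $y$ are therefore $O(\sqrt y)$, and both statements hold with a supremum over $c\in I$ inside the expectation.

By the definition of $c_m$, we conclude that $S_m^2/h^2=2\min_I\mu_m^2+o_{L^1}(1)$. Now (6) and (A.4) give
$$\hat s^2/\nu^2=(1+o_p(1))\sum_m\delta_mS_m^2/h^2\to V .$$

*(iv) The limit law.* Apply Lemma A.1 conditionally on $U$, with $\varrho=O_p(\Lambda^{3/2})$. It gives $\widehat{\mathrm{IV}}-\mathrm{IV}=\xi+o_p(\nu)$, $s^{*2}/\nu^2\to V$, and Lyapunov's condition given $(\mathcal G,U)$. The conditional characteristic function of $\xi/\nu$ therefore converges in probability to $e^{-\lambda^2V/2}$. Since $\mathcal F_\infty\subset\mathcal G$, the convergence is stable.

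Finally, $\min_{c>0}(c\sigma_t^2+\sigma_U^2/c)=2\sigma_t\sigma_U$, and the minimum is attained at $c=\sigma_U/\sigma_t$. ∎

## C Proof of Theorem 4.1

Write $\bar\sigma_i=\sigma_{|i|/n}$ for $i\in\mathbb Z$, and let $\Gamma$ be the covariance matrix of $(\Delta_iU)_{i\le n}$. Define
$$\Sigma_0=\mathrm{diag}(\bar\sigma_i^2/n)+\Gamma,\qquad G=\Sigma_0^{-1},$$
$$\Xi=\mathrm{diag}\Big(\int_{t_{i-1}}^{t_i}\sigma_s^2ds-\frac{\bar\sigma_i^2}n\Big),\qquad B=G^{1/2}\,\Xi\,G^{1/2}.$$
Given the durations, the returns have law $\mathcal N(0,\Sigma_0+\Xi)$ under $\mathbb P_n$.

Let $F$ be $2\pi$ times the spectral density of $\chi$. It is continuous and positive, with $F(0)=\sigma_U^2$. For $y\in\mathbb R^n$, extended by zero, let $\nabla y$ be its first difference. Then
$$\mathcal E(y):=\frac nk\,y'\Sigma_0y=\frac1k\sum_j\bar\sigma_j^2y_j^2+\frac k{2\pi}\int_{-\pi}^{\pi}|\widehat{\nabla y}|^2F\ \ge\ \frac1C\Big(\frac{\|y\|^2}k+k\|\nabla y\|^2\Big).\tag{C.1}$$

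**Lemma C.1.** *Uniformly in $i$, $G_{ii}\le(1+o(1))\,n/(2\bar\sigma_i\sigma_Uk)$.*

*Proof.* We have $1/G_{ii}=\min\{y'\Sigma_0y:y_i=1\}$. We must therefore show that $\mathcal E(y)\ge2\bar\sigma_i\sigma_U-o(1)$ when $y_i=1$, and we may assume $\mathcal E(y)\le C$.

Let $z$ be the moving average of $y$ over $\lceil\sqrt k\rceil$ consecutive indices. By (C.1), $\|y\|^2=O(k)$, $\|z-y\|=O(1)$ and $z_i=1+O(k^{-1/4})$. The transfer function of the average is bounded by $\min\{1,C/(\sqrt k|\lambda|)\}$. Its squared modulus times $\sigma_U^2$ is thus at most $(1+o(1))F(\lambda)$, uniformly in $\lambda$. Hence
$$\mathcal E(y)\ge k^{-1}\sum_j\bar\sigma_j^2z_j^2+k\sigma_U^2\|\nabla z\|^2-o(1).$$

Since $\|z\|^2=O(k)$, there is on each side of $i$ an index within distance $\sqrt{kn}$ at which $z_j^2=O(\sqrt h)$. Between these two indices, $\bar\sigma_j=\bar\sigma_i+o(1)$ and $z^2$ has total variation at least $2-o(1)$. The claim follows by summing, over this range, the inequality
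$$\frac{\bar\sigma_i^2}{2k}(z_j^2+z_{j-1}^2)+k\sigma_U^2(z_j-z_{j-1})^2\ge\bar\sigma_i\sigma_U|z_j^2-z_{j-1}^2| .\qquad∎$$

**Lemma C.2.** *The operator and Frobenius norms of $B$ satisfy $\|B\|=o_p(1)$ and $\|B\|_F^2\le(2+o_p(1))\,\mathrm{IV}^2/s_n^2$.*

*Proof.* Write $\Xi=\Xi_1+\Xi_2$ with $\Xi_1=\mathrm{diag}(\bar\sigma_i^2e_i/n)$. Since $\sigma$ is Lipschitz,
$$|(\Xi_2)_{ii}|\le C\gamma d_i,\qquad\gamma:=n^{-1}+\max_j|t_j-j/n|\prec\sqrt{b/n}.$$

For the operator norm, split the indices into consecutive groups of length comparable to $k$. In each group, $\max y_j^2+\sum|\nabla(y^2)_j|$ is at most $C(k^{-1}\sum y_j^2+k\sum(\nabla y)_j^2)$. Summation by parts, (5) and (C.1) then give, for any bounded deterministic $(a_j)$,
$$\sup_{y\ne0}\frac{|n^{-1}\sum_ja_je_jy_j^2|}{y'\Sigma_0y}\prec\sqrt{b/k}.$$
Taking $a_j=\bar\sigma_j^2$ controls $\Xi_1$. Taking $a_j=1$ shows that $\sum d_jy_j^2\le O_p(1)\,y'\Sigma_0y$ uniformly in $y$, which controls $\Xi_2$.

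For the Frobenius norm, Lemma C.1 and $\|G\|\le Cn$ imply
$$|G_{ij}|\le Cn/k,\qquad\sum_{i,j}G_{ij}^2\le\|G\|\,\mathrm{tr}\,G\le Cn^3/k .$$
The variable
$$\|G^{1/2}\Xi_1G^{1/2}\|_F^2=n^{-2}\sum_{i,j}G_{ij}^2\bar\sigma_i^2\bar\sigma_j^2e_ie_j$$
has mean
$$\frac b{n^2}\sum_i\bar\sigma_i^4G_{ii}^2\le(1+o(1))\frac{\mathrm{IV}}{4\sigma_U^2\nu^2}=(2+o(1))\frac{\mathrm{IV}^2}{s_n^2}.$$
Its variance is at most
$$Cn^{-4}\Big(b^2\sum_{i,j}G_{ij}^4+b^3\sum_iG_{ii}^4\Big)\le Cb^2n/k^3=Ch\nu^{-4}.$$
Finally, $\mathbb E\sum G_{ij}^2d_id_j\le Cn/k$. Hence $\|G^{1/2}\Xi_2G^{1/2}\|_F^2=O_p(n^\eta h\nu^{-2})=o_p(\nu^{-2})$. ∎

*Proof of Theorem 4.1.* Let $\theta=xs_n/\mathrm{IV}\le1$. Define $\mathbb Q_n$ by changing the volatility to $\sqrt{1-\theta}\,\sigma$ and adding to the noise an independent Gaussian random walk with increment variances $\theta\bar\sigma_i^2/n$.

These models lie in $\mathcal M_n(C_0)$ for a fixed $C_0$, and their integrated volatility is $\mathrm{IV}-xs_n$. The event $E_n=\{\mathcal L_n>\mathrm{IV}-xs_n\}$ therefore satisfies $\limsup\mathbb Q_n(E_n)\le\alpha$.

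The durations have the same law in both models. Given the durations, the returns have covariance $\Sigma_0+(1-\theta)\Xi$ under $\mathbb Q_n$. Let $\lambda_j$ be the eigenvalues of $\theta B(\mathrm{Id}+(1-\theta)B)^{-1}$. Under $\mathbb Q_n$ and given the durations, $\mathcal R_n=d\mathbb P_n/d\mathbb Q_n$ satisfies
$$\log\mathcal R_n\overset d=\frac12\sum_j\Big(\frac{\lambda_j}{1+\lambda_j}Z_j^2-\log(1+\lambda_j)\Big),$$
with i.i.d. standard normal $Z_j$.

By Lemma C.2, $\max|\lambda_j|=o_p(1)$ and $\frac12\sum\lambda_j^2\le x^2+o_p(1)$. Every subsequence thus has a further subsequence along which $\log\mathcal R_n$ converges in law to $x'Z-x'^2/2$. Here $Z$ is standard normal, and $x'\in[0,x]$ is independent of $Z$.

For any $a>0$,
$$\mathbb P_n(E_n)\le a\,\mathbb Q_n(E_n)+1-\mathbb E_{\mathbb Q_n}\min(\mathcal R_n,a).$$
Along the subsequence, the last two terms converge to $\mathbb E(e^{x'Z-x'^2/2}-a)_+$. By Jensen's inequality, this is largest when $x'=x$. For $a=e^{xz_\alpha-x^2/2}$, that largest value is $\Phi(x-z_\alpha)-a\alpha$.

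This proves the inequality. Attainment follows from Theorems 3.1 and 3.2. ∎

## D Proof of Theorem 4.2

*(i)* Let $\bar X$ and $\bar U$ be the vectors of the price and noise parts of the block sums in $\widetilde{\mathcal U}_n$. Since $N\ge b$, each block duration has $p$-th moment $O((N/n)^p)$.

By Itô's formula, $\|\bar X\|^2$ differs from the $\phi^2$-weighted integral of $\sigma^2$ by $O(\sqrt{N/n})$ in $L^1$. Freezing $\sigma^2$ at the start of each block costs the same order, as in (A.4). Because $\sum_j\phi_j^2=N$, we have $\sum_j(\phi_j^2-1)d_j=n^{-1}\sum_j(\phi_j^2-1)e_j$ in each block. Replacing $\phi_j^2$ by one therefore costs a martingale with variance $O(b/n)$. The last block ends at time $1+O_p(\sqrt{N/n})$. Hence, uniformly over $\mathcal M_n(C_0)$,
$$\|\bar X\|^2=\mathrm{IV}+O_p(h^{2/5}).$$

Put $\Pi=\langle\bar X,\bar U\rangle^2/\|\bar U\|^2$, with $\Pi=0$ if $\bar U=0$. Conditionally on $U$, Itô's isometry and Cauchy–Schwarz give $\mathbb E(\Pi\mid U)\le CN/n$. Moreover,
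$$\|\bar X\|^2-\Pi\le\|\bar X+\bar U\|^2\le\|\bar X\|^2+\Pi+2\|\bar U\|^2 .$$
The first inequality proves coverage, since $\Lambda\to\infty$. Under Assumption 2.4 the spectral density is bounded, so $\mathbb E\|\bar U\|^2\le Cn\tau_n^2/N^2\le Ch^{2/5}$. The second inequality then gives the rate, because $h^{2/5}=(\tau_n^2/n)^{1/5}$.

*(ii)* We use the notation of Appendix C, and write $(\cdot)_+$ for the positive part of a symmetric matrix. Let $\mathbb Q_n$ have squared volatility $(1+\theta_n)\sigma^2$ and Gaussian noise increments with covariance $(\Gamma-\theta_n\sigma^2\mathrm{Id}/n)_+$. Given the durations, the return covariances under $\mathbb Q_n$ and $\mathbb P_n$ differ by
$$\theta_n\Xi+(\theta_n\sigma^2\mathrm{Id}/n-\Gamma)_+ .$$

The eigenvalues of $\Gamma$ are $4\tau_n^2\sigma_U^2\sin^2(\pi j/(2n+2))$. The second matrix therefore has rank at most $C\sqrt{\theta_n}/h$ and norm at most $\theta_n\sigma^2/n$. After multiplication by $G^{1/2}$ on both sides, the difference has Frobenius norm at most
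$$\theta_n\|B\|_F+C(\theta_n^{5/2}/h)^{1/2}=o_p(1).$$

Since $\|B\|=o_p(1)$, the conditional Kullback–Leibler divergence tends to zero in probability. The total variation distance between $\mathbb P_n$ and $\mathbb Q_n$ therefore tends to zero, and honesty under $\mathbb Q_n$ proves the claim. ∎

## E Robustness to an Intraday Pattern

Suppose that the recorded times are $f(t_i)$, where $f$ is unknown, $f(0)=0$, $f(1)=1$, and $f'$ is Lipschitz and bounded away from zero and infinity. This is the type of time deformation considered by LLV. The process $X_{f(t)}$ again satisfies Assumption 2.1 and has the same integrated volatility. We may therefore work on the undeformed clock, where the only change is that the $\beta_i$ are computed from the recorded durations.

In block $m$, these durations equal $f'(T_{m-1})d_i(1+\epsilon_i)$, with $|\epsilon_i|\le C\delta_m\prec h$. The common factor cancels in $\beta_i$. On $\Omega_n$ we have $\sum_{\mathcal C_m}d_i^2\le C\sum_{\mathcal C_m}\tilde d_i^{\,2}$. The new quantities $\beta_i'$ and $g_m'$ thus satisfy
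$$\sum_{\mathcal C_m}|\beta_i'-\beta_i|\prec hk/b,\qquad g_m'/g_m-1\prec h .$$

Given $U$, we have $R_i^2\prec\varrho_m^2h$. The change in $\widehat{\mathrm{IV}}$ is therefore $\prec\nu^2\varrho^2$, and the changes in $\hat s$ and $\hat\pi$ are $\prec h\nu\varrho^2$. If $\nu\le n^{-\varepsilon}$, all three are $\prec n^{-\varepsilon}\nu\varrho^2$. They are absorbed by the error terms in the proofs of Theorems 3.1 and 3.2. ∎
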